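\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ones}{\underline{1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\pf}{\noindent {\bf Proof:} }
\newcommand{\eop}{\hfill $\Box$\medskip}

\begin{document}
\title{Equilibrium Joining Strategies for M/M/1 Queues When Only the Environment Is Observable: Uniqueness with Two Phases, Multiplicity with Three, and a Selection Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium Joining Strategies When Only the Environment Is Observable}
\institute{}
\maketitle

\begin{abstract}
We analyse an M/M/1-type queue whose arrival and service rates are modulated by a finite Markov chain. Identical customers with linear waiting costs see the phase of the chain, but not the queue, and decide whether to join. We prove that with two phases the equilibrium is unique for all positive parameters, whereas with three phases it need not be. For any number of phases, we show that every equilibrium lies within $O(\eps/w)$ of the solution of an explicit affine variational inequality, where $\eps$ is the time scale of the environment and $w$ is the ratio of reward to waiting cost. For a reversible environment this solution minimizes an asymptotic variance. The equilibrium is unique if the environment is fast enough, if the reward is large enough, or if only the arrivals are modulated. These results answer a question of Avrachenkov and Yechiali on equilibrium selection under rapid oscillations. They also show that a larger reward can lower a joining probability.
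\end{abstract}

\section{Introduction}

We consider a first-come first-served exponential server driven by an irreducible continuous-time Markov chain $E(t)$, the environment, with $N$ phases and generator $A/\eps$. During phase $i$, potential customers arrive at Poisson rate $\lambda_i>0$ and the server works at rate $\mu_i>0$. The parameter $\eps>0$ is the time scale of the environment. As in Naor \cite{Naor} and Edelson and Hildebrand \cite{Edelson}, service is worth $R>0$, each unit of time in the system costs $c_w>0$, and the decision to join or to balk is final. Thus $w=R/c_w$ is the longest expected sojourn time that a customer accepts. Customers know the parameters and see the current phase, but they do not see the queue.

Avrachenkov and Yechiali \cite{AY} introduced this game for $N=2$, as the environment-only observable (EO) case, and solved it in the limits $\eps\to0$ and $\eps\to\infty$. The first limiting model can have a whole segment of equilibria, yet their computations at finite rates settle on a single point of it. They asked whether this point can be characterized analytically, and they also asked for monotonicity results. Behind these questions lies a more basic one: is the equilibrium unique at finite rates? In \cite{Edelson} uniqueness is immediate, because delay increases with the joining rate. Here there are $N$ groups of customers, each of which delays all the others, and that argument no longer suffices.

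We obtain the following results.
\begin{enumerate}
\item[(a)] With two phases the equilibrium is always unique (Theorem~\ref{thm:two}).
\item[(b)] With three phases there can be several equilibria, even in a birth-and-death environment (Theorem~\ref{thm:three}).
\item[(c)] For any $N$, $\eps$ and $w$, all equilibria lie within $C\eps/w$ of one explicitly characterized strategy, where $C$ depends only on $A,\lambda,\mu$ (Theorem~\ref{thm:select}). This identifies the equilibrium selected by rapid oscillations. It also identifies the one selected by large rewards in a fixed environment.
\item[(d)] For any $N$, the equilibrium is unique if the service rate is constant, and also if $\eps\le1$ and $\eps^3/w$ is small enough (Theorem~\ref{thm:unique}).
\end{enumerate}
The selected strategy overreacts to changes of the service rate. We derive two consequences of this, one on the dependence on the reward and one on the value of disclosing the phase.

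The underlying queue goes back to Yechiali and Naor \cite{YN}, and we use its matrix-geometric solution due to Neuts \cite{Neuts}. In the clearing system of Economou and Manou \cite{EM}, customers who observe the environment have dominant strategies, since they do not delay one another. Multiple equilibria are known to arise when the server speeds up in response to the queue \cite{DB}. There a joining customer can help the others, which never happens in our model. For deterministic road bottlenecks, monotonicity of the delay as an operator on inflow profiles has been studied in \cite{SG,Mounce}, and Proposition~\ref{prop:energy} below is a stochastic counterpart of that property. Poisson's equation for the environment is a standard tool for modulated queues in heavy traffic (see e.g. \cite{HG} and the references there). The book \cite{HH} is a general reference on strategic queueing.

\section{Expected sojourn times and existence of equilibrium}

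Let $\pi$ be the stationary distribution of $A$, and let $\ones$ be the column vector of ones. We write $\ip{f}{g}=\sum_i\pi_if_ig_i$, $\bar f=\pi f$ and $|f|=\max_i|f_i|$. A star denotes the adjoint for this inner product, so the environment is reversible when $A^*=A$. The deviation matrix $D=\int_0^\infty(e^{tA}-\ones\pi)\,dt$ satisfies $D\ones=0$, $\pi D=0$ and $ADf=DAf=\bar f\ones-f$. The same relations hold for $A^*$ and $D^*$. For nonconstant $f$,
\begin{equation}
\label{eq:pos}
\ip{f}{D^*f}=\ip{f}{Df}=\frac12\sum_{i\ne j}\pi_iA_{ij}\bigl((Df)_i-(Df)_j\bigr)^2>0 .
\end{equation}
Unless stated otherwise, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $A,\lambda,\mu$.

We describe a strategy by the joining rates $x_i=a_i\lambda_i$, where $a_i$ is the joining probability in phase $i$. Thus $x\in X=\prod_i[0,\lambda_i]$. We call $x$ stable if $\kappa:=\bar\mu-\bar x>0$. In that case, let $L$ be the stationary number in the system and $p(i,n)=\Prob[E=i,L=n]$. Let $s_i(n)$ be the expected sojourn time of a customer who joins behind $n$ others in phase $i$. By conditional PASTA \cite{DR}, a customer who sees phase $i$ expects to stay for
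$$
W_i(x)=\E[s_i(L)\mid E=i].
$$
For unstable $x$ we set $W_i(x)=\infty$. As in \cite{AY}, $x$ is an \emph{equilibrium} if, for all $i$,
\begin{equation}
\label{eq:eq}
W_i(x)\le w\ \text{ when } x_i>0,\qquad W_i(x)\ge w\ \text{ when } x_i<\lambda_i .
\end{equation}
Equivalently, $x$ is stable and
\begin{equation}
\label{eq:VI}
\ip{W(x)-w\ones}{z-x}\ge0,\qquad z\in X .
\end{equation}

Put $M=\mathrm{diag}(\mu)$ and $Q=(M-A/\eps)^{-1}M$. The stochastic matrix $Q$ gives the change of phase over one service, and its invariant distribution is $\nu=\pi M/\bar\mu$. As in \cite[Proposition 1]{AY}, $s(n)=\sum_{l=0}^nQ^ls(0)$, where $s(0)=(M-A/\eps)^{-1}\ones$. The entries of each summand lie in $[1/\max_i\mu_i,\,1/\min_i\mu_i]$. Let $h=D\mu$. From $Ah=\bar\mu\ones-\mu$ we get $\bar\mu s(0)=\ones-\eps h+\eps Qh$, and hence
\begin{equation}
\label{eq:s}
\bar\mu\,s(n)=(n+1)\ones-\eps h+\eps Q^{n+1}h .
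\end{equation}

Let $x$ be stable and $\Lambda=\mathrm{diag}(x)$. By \cite[Chapter 6]{Neuts}, $p(\cdot,n)=\pi(I-{\cal R}){\cal R}^n$, where ${\cal R}\ge0$ has spectral radius less than one and solves ${\cal R}^2M+{\cal R}(A/\eps-\Lambda-M)+\Lambda=0$. In terms of $H={\cal R}^*$,
\begin{equation}
\label{eq:H}
\Prob[L\ge n\mid E=i]=(H^n\ones)_i,\qquad MH^2+(A^*/\eps-\Lambda-M)H+\Lambda=0 .
\end{equation}
Define
$$
e_i=\Prob[L=0\mid E=i]>0,\qquad y_i=\mu_ie_i,\qquad m_i=\E[L+1\mid E=i].
$$
Then $H$ is substochastic, $e=(I-H)\ones$, $m=(I-H)^{-1}\ones$ and $\Prob[L=n\mid E=i]=(H^ne)_i$.

Let $T(i,n)=\Prob[E=i,L>n]$. Equating the flows into and out of the set $\{E=i,L>n\}$ gives
\begin{equation}
\label{eq:cut}
x_ip(i,n)-\mu_ip(i,n+1)+\eps^{-1}\sum_jT(j,n)A_{ji}=0 .
\end{equation}
Summing (\ref{eq:cut}) over $n$, then over $n$ and $i$, and finally over $n$ and $i$ with weight $n+1$, we obtain
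\begin{equation}
\label{eq:means}
A^*m=-\eps(x-\mu+y),\qquad \bar y=\kappa,\qquad \ip{\mu-x}{m}=\bar\mu .
\end{equation}
Hence $m=\bar m\ones+\eps D^*(x-\mu+y)$. With $\zeta_i=\E[(Q^{L+1}h)_i\mid E=i]-\nu h$, equations (\ref{eq:s}) and (\ref{eq:means}) yield the exact formulas
\begin{align}
\bar\mu W&=(\bar m+\eps\nu h)\ones+\eps\bigl[D^*(x-\mu+y)-D\mu+\zeta\bigr],\label{eq:W}\\
\kappa\bar m&=\bar\mu+\eps\ip{x-\mu}{D^*(x-\mu+y)}.\label{eq:mbar}
\end{align}
In particular, for all stable $x\in X$ and all $i,j$,
\begin{equation}
\label{eq:rough}
m_i-m_j=O(\eps),\qquad \kappa W_i=1+O(\eps).
\end{equation}

To compare strategies, let $\cG$ be the generator of the chain $(E,L)$ killed at rate $\chi(i,n)=\mu_i1_{\{n=0\}}$, that is, at the first unused service opportunity. For $v\in{\mathbb R}^N$, write $vp$ for the row vector with entries $v_ip(i,n)$.

\begin{lemma}
\label{lem:compare}
On the set of stable $x\in{\mathbb R}_+^N$, each $W_i$ is continuous and strictly increasing in each $x_j$. Along a segment of this set with direction $v$, the vector $T$ has a derivative $\varphi$ in $\ell^1$, and $\varphi\cG=-vp$.
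\end{lemma}
\pf Let primes refer to a stable $x'=x+v$, and put $d=T'-T$. Then $p'(i,n)-p(i,n)=d(i,n-1)-d(i,n)$, where $d(i,-1)=0$. Subtracting the two versions of (\ref{eq:cut}) gives $d\cG=-vp'$.

Regard killing as a jump to level $-1$. Up to that time the process $L(t)+\eps(D(x-\mu))_{E(t)}+\kappa t$ is a martingale. So the mean lifetime from level $n$ is at most $C_x(n+1)$, with $C_x$ depending also on $x$ and $\eps$. Since $d\in\ell^1$ and $\cG$ is bounded, it follows that
$$
d=(vp')G,\qquad G=\int_0^\infty e^{t\cG}dt,\qquad (G\ones)(i,n)\le C_x(n+1).
$$
If $v\ge0$ and $v\ne0$, then $d\ge0$ and $d(i,0)>0$ for every $i$. Strict monotonicity now follows from
\begin{equation}
\label{eq:WT}
\pi_iW_i=\pi_is_i(0)+\sum_{n\ge0}T(i,n)\bigl(s_i(n+1)-s_i(n)\bigr).
\end{equation}
All $x'$ near $x$ lie below one stable vector, so the tails $T'$ have a common geometric bound. Therefore $\|d\|_1\to0$ as $v\to0$, which gives continuity, and also $\sum_{i,n}(n+1)|p'(i,n)-p(i,n)|\to0$. Replacing $v$ by $tv$ and letting $t\to0$ gives $\varphi=(vp)G$. \eop

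\begin{proposition}
\label{prop:exist}
An equilibrium exists. Two distinct equilibria are never ordered componentwise.
\end{proposition}
\pf We have $\Prob[L=n\mid E=i]\le|e|\le C\kappa$, so $W_i\to\infty$ as $\kappa\downarrow0$. Thus $1/W_i$ is continuous on $X$. Let $[\,\cdot\,]_{[a,b]}$ denote projection on $[a,b]$. By Brouwer's theorem, the map with coordinates $[x_i+1/W_i(x)-1/w]_{[0,\lambda_i]}$ has a fixed point, and this point satisfies (\ref{eq:eq}). If $x'\ge x$ are equilibria and $x_i'>x_i$, then $W_i(x')\le w\le W_i(x)$, contrary to Lemma~\ref{lem:compare}. \eop

\section{Two phases: the equilibrium is unique}
\label{sec:two}

Let $N=2$ and label the phases so that $\mu_1\le\mu_2$. Let $\eta_i$ be the rate of leaving phase $i$, including the factor $1/\eps$, and put
$$
\rho_i=x_i/\mu_i,\qquad\theta_i=\eta_i/\mu_i,\qquad\gamma=\theta_1+\theta_2 .
$$
As a function of $x$, the stationary distribution involves a root of a cubic \cite{YN}. We avoid this root by a change of variables. Write
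$$
K=I-H=\left[\begin{array}{cc}e_1+b_1&-b_1\\-b_2&e_2+b_2\end{array}\right],\qquad \Delta=\det K=e_1e_2+e_1b_2+e_2b_1>0,
$$
where $b_1,b_2\ge0$, and define $t_1=e_2/\Delta$ and $t_2=e_1/\Delta$. The formula for $\Delta$ and the relation $m=K^{-1}\ones$ become
\begin{equation}
\label{eq:mt}
e_1t_1=1-t_1b_1-t_2b_2,\qquad m_i=t_i+(b_1+b_2)/\Delta .
\end{equation}
Since $A^*=A$, the matrix equation in (\ref{eq:H}) can be rewritten as
$$
\left[\begin{array}{cc}\rho_1&0\\0&\rho_2\end{array}\right]=I-K-\left[\begin{array}{rr}-\theta_1&\theta_1\\\theta_2&-\theta_2\end{array}\right](K^{-1}-I).
$$
Its off-diagonal entries and its first row sum give
\begin{equation}
\label{eq:b}
b_1=\theta_1(t_2-1),\qquad b_2=\theta_2(t_1-1),\qquad \rho_1=1-e_1-\theta_1(t_2-t_1).
\end{equation}
In particular, $t_1,t_2\ge1$. Substituting $e_1$ from (\ref{eq:mt}), and arguing symmetrically for phase 2, we find
\begin{equation}
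\label{eq:rho}
\rho_i=(1-1/t_i)S,\qquad S=1+\theta_1t_1+\theta_2t_2 .
\end{equation}
Equations (\ref{eq:mt}) and (\ref{eq:b}) also give
\begin{equation}
\label{eq:em}
e_1m_1=1+\xi,\qquad \xi=\theta_1(t_2-1)(t_2-t_1).
\end{equation}

Next we express the sojourn times in these variables. The second eigenvalue of $Q$ is $\delta=1/(1+\gamma)$. The vector $\eps(h-(\nu h)\ones)=(-\alpha_1,\alpha_2)^\top$ lies in its eigenspace, where
$$
\alpha_1=\nu_2\frac{\mu_2-\mu_1}{\eta_1+\eta_2}\ge0,\qquad
\alpha_2=\nu_1\frac{\mu_2-\mu_1}{\eta_1+\eta_2}\ge0 .
$$
Since $\gamma\nu_1=\eta_2/\mu_2$, we have $\gamma\alpha_2=\pi_1(1-\mu_1/\mu_2)<1$. With $\psi_i=\E[\delta^{L+1}\mid E=i]$, formula (\ref{eq:s}) gives
\begin{equation}
\label{eq:W2}
\bar\mu W_1=m_1+\alpha_1(1-\psi_1),\qquad \bar\mu W_2=m_2-\alpha_2(1-\psi_2).
\end{equation}
Now $\psi=\sum_n\delta^{n+1}H^ne=(\gamma I+K)^{-1}e$, that is,
$$
\psi_i=\frac{\Delta+\gamma e_i}{\Delta+\gamma e_1+\gamma(\Delta m_1+\gamma)} .
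$$
By (\ref{eq:em}), $1/\Delta=t_2m_1/(1+\xi)$. Hence
\begin{equation}
\label{eq:psi}
\psi_1=\frac{1}{1+\gamma m_1J(t)},\quad
\psi_2=\frac{1+\gamma t_1}{1+\gamma t_2}\,\psi_1,\quad
J(t)=1-\frac{\gamma t_2}{1+\gamma t_2}\cdot\frac{\xi}{1+\xi}.
\end{equation}

\begin{theorem}
\label{thm:two}
For $N=2$ and all positive $\lambda_i,\mu_i,\eta_i,R,c_w$, there is exactly one equilibrium.
\end{theorem}
\pf By (\ref{eq:mt}), (\ref{eq:W2}) and (\ref{eq:psi}), $\bar\mu W_i=F_i(m_1,t)$, where
\begin{align*}
F_1(u,t)&=u+\alpha_1-\frac{\alpha_1}{1+\gamma uJ(t)},\\
F_2(u,t)&=u+t_2-t_1-\alpha_2+\frac{1+\gamma t_1}{1+\gamma t_2}\cdot\frac{\alpha_2}{1+\gamma uJ(t)} .
\end{align*}
Consider these functions for independent variables $u>0$ and $1\le t_1\le t_2$. There $0<J\le1$, and both are strictly increasing in $u$ because $\gamma\alpha_2<1$. Suppose that
\begin{equation}
\label{eq:spread}
1\le t_1'<t_1\le t_2<t_2',
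\end{equation}
and put $l=(t_1-t_1')+(t_2'-t_2)>0$. Passing from $t$ to $t'$ does not increase $J$, and it lowers $(1+\gamma t_1)/(1+\gamma t_2)$ by at most $\gamma l$. Therefore
\begin{equation}
\label{eq:F}
F_1(u,t')\le F_1(u,t),\qquad F_2(u,t')\ge F_2(u,t)+(1-\gamma\alpha_2)l .
\end{equation}

Now let $x\ne x'$ be equilibria. By Proposition~\ref{prop:exist} we may assume that $x_1'<x_1$ and $x_2'>x_2$. Then (\ref{eq:eq}) gives
\begin{equation}
\label{eq:cross}
W_1(x)\le w\le W_1(x'),\qquad W_2(x')\le w\le W_2(x).
\end{equation}
We claim that the corresponding vectors $t$ and $t'$ satisfy (\ref{eq:spread}). Since $W_1(x)\le W_2(x)$, equation (\ref{eq:W2}) gives $m_1\le m_2$, and so $t_1\le t_2$. If we had $t_1'\ge t_1$, then $\rho_1'<\rho_1$ and (\ref{eq:rho}) would force $S'<S$. This would give $t_2'<t_2$ and then $\rho_2'\le\rho_2$, which is false. Thus $t_1'<t_1$, and symmetrically $t_2'>t_2$.

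By (\ref{eq:F}) and (\ref{eq:cross}), $F_1(m_1',t)\ge F_1(m_1',t')\ge F_1(m_1,t)$, so $m_1'\ge m_1$. But then $F_2(m_1',t')>F_2(m_1,t)$, that is, $W_2(x')>W_2(x)$. This contradicts (\ref{eq:cross}). \eop

\section{Three phases: multiple equilibria}

Theorem~\ref{thm:two} does not extend to a third phase. In the example below, a fast server suffers rare slowdowns (phase 1) and frequent near-stoppages (phase 2). A customer who joins in phase 1 usually stays until that phase ends, so her cost is governed by the chance of finding a short queue. This chance is sensitive to the frequent small inflows of phase 2. The cost in phase 2 is governed by the mean queue, which is sensitive to the rare large inflows of phase 1. Each group can therefore crowd out the other.

\begin{theorem}
\label{thm:three}
Let $\eps=1$ and $\eta=225/224$. Take phases $0,1,2$, whose only transitions have rates
$$
A_{01}=1/200,\qquad A_{10}=1,\qquad A_{02}=1/4,\qquad A_{20}=\eta,
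$$
and let
$$
\mu=(k^3,\,k^2,\,k^{-2}),\qquad\lambda=(k^3-k^2,\,101k^2,\,3\eta k^2),\qquad w=1/\eta+95/k .
$$
For all sufficiently large $k$, the joining probabilities $(a_0,a_1,a_2)=(1,1,0)$ form an equilibrium, and there is another equilibrium with $a_0=a_2=1$.
\end{theorem}
\pf In this proof all limits and $O(\cdot)$ terms refer to $k\to\infty$. Consider
$$
x=(\lambda_0,\,(1+B_1)k^2,\,\eta B_2k^2),\qquad (B_1,B_2)=(100,0)\ \text{ or }\ (30,3).
$$
Put $\beta_1=B_1/200$, $\beta_2=B_2/4$ and $\beta=\beta_1+\beta_2$. Then $\kappa/(\pi_0k^2)\to1-\beta>0$, so both strategies are stable for large $k$. Note that $A^*=A$ and $1/\pi_0<1.26$.

In terms of $f_i(z)=\E[z^L\mid E=i]$, the balance equations read
\begin{equation}
\label{eq:pgf}
(Af(z))_i+(1/z-1)(\mu_i-x_iz)f_i(z)=(1/z-1)y_i .
\end{equation}
Taking $i=1$ and $z=\mu_1/x_1$ shows that $B_1y_1\le1$. Also $y_2\le k^{-2}$. Since $\bar y=\kappa$, it follows that $y_0/k^2\to1-\beta$. Now take $z=\delta:=k^2/(k^2+1)$, so that $1/z-1=k^{-2}$. Up to terms that tend to zero, (\ref{eq:pgf}) becomes
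$$
f_0=(1+B_1)f_1=(1+B_2)f_2,\qquad \frac{f_1-f_0}{200}+\frac{f_2-f_0}{4}+f_0=1-\beta .
$$
Hence
$$
f_1(\delta)\to\frac{1-\beta}{(1+B_1)\bigl(1-\beta_2/(1+B_2)\bigr)-\beta_1}.
$$
The first equation in (\ref{eq:means}) gives $(m_i-m_0)/k^2\to B_i$ for $i=1,2$. The last one, divided by $\pi_0k^4$, then gives
$$
m_0/k^2\to(\beta_1B_1+\beta_2B_2)/(1-\beta).
$$
For our two strategies the limits are as follows:
$$
\begin{array}{c|c|c}
\ (B_1,B_2)\ &\ \lim 1/f_1(\delta)\ &\ \lim m_2/k^2\ \\\hline
(100,0)&201&100\\
(30,3)&250.375&70.5
\end{array}
$$

We turn to the sojourn times. The largest service rate is $k^3$, and the service opportunities that occur in phase 0 form a renewal process of rate $\pi_0k^3$. Therefore
$$
(n+1)/k^3\le s_0(n)\le1.26\,(n+1)/k^3 .
$$
For a customer joining in phase 1, the mean time until she leaves or the phase ends is $1-\delta^{n+1}$. For phase 2 we condition on the first transition to get a lower bound, and ignore service during the current phase to get an upper bound. Thus
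$$
0\le s_1(n)-(1-\delta^{n+1})\le s_0(n),\qquad
\frac{1+\eta s_0(n)}{\eta+k^{-2}}\le s_2(n)\le\frac1\eta+s_0(n).
$$
Consequently $W_0=O(1/k)$, $W_1=1-f_1(\delta)+O(1/k)$, and
$$
m_2/k^2-O(1/k)\le k(W_2-1/\eta)\le1.26\,m_2/k^2 .
$$
Observe that $1/\eta=1-1/225$, that $201<225<250.375$, and that $1.26\cdot70.5<95<100$. So for large $k$ the first strategy has $W_0<w$, $W_1<w$ and $W_2>w$. It is the equilibrium $(1,1,0)$.

The second strategy has $a_0=a_2=1$, and it satisfies $W_0<w$, $W_1>w$ and $W_2<w$. Lower $x_1$ until $W_1=w$ or $x_1=0$. By Lemma~\ref{lem:compare}, $W_0$ and $W_2$ stay below $w$, so we reach a second equilibrium. \eop

\section{Any number of phases: selection and uniqueness}

Define $\rho\in[0,1)$ and $P\subset X$ by
$$
\rho\bar\mu=[\bar\mu-1/w]_{[0,\bar\lambda]},\qquad P=\{z\in X:\bar z=\rho\bar\mu\}.
$$
In the limiting model $\eps=0$ every phase has sojourn time $1/(\bar\mu-\bar x)$, and $P$ is the set of its equilibria (see \cite[Section 4.1]{AY} for $N=2$). We shall see that the tie between the phases is broken by the affine map
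\begin{equation}
\label{eq:g}
g(z)=D^*(z-\rho\mu)-D\mu .
\end{equation}
Its first term looks backward in time and measures the excess queue that a customer finds. Its second term looks forward and measures the excess service capacity that she can expect.

\subsection{Selection: rapid oscillations or large rewards}

The first lemma is a standard fact about affine variational inequalities (cf. \cite{FP}). We include the short proof.

\begin{lemma}
\label{lem:avi}
For $t\in[0,\bar\lambda]$ and $b\in{\mathbb R}^N$ there is a unique $z=Z(t,b)\in X$ such that $\bar z=t$ and $\ip{D^*z+b}{z'-z}\ge0$ for all $z'\in X$ with $\bar z'=t$. The map $Z$ is Lipschitz.
\end{lemma}
\pf Existence follows from Brouwer's theorem. The difference $v$ of two solutions has $\bar v=0$ and $\ip{v}{D^*v}\le0$, so $v=0$ by (\ref{eq:pos}).

A vector $z\in X$ with $\bar z=t$ is the solution exactly when, for some real number $u$, each $i$ satisfies one of three conditions: $(D^*z+b)_i=u$; or $z_i=0$ and $(D^*z+b)_i\ge u$; or $z_i=\lambda_i$ and $(D^*z+b)_i\le u$. So the graph of $Z$ is a finite union of closed convex polyhedra. Being single-valued, $Z$ is affine on each of finitely many closed polyhedra that cover its convex domain. Hence it is Lipschitz. \eop

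We define the \emph{selected strategy} $\hat x$ as the unique point of $P$ such that
\begin{equation}
\label{eq:xhat}
\ip{g(\hat x)}{z-\hat x}\ge0,\qquad z\in P .
\end{equation}
It depends on $w$ but not on $\eps$.

We also need the mixing rate of $Q$. Since $Q=(I-M^{-1}A/\eps)^{-1}$, we have $Q^n=\E\exp(\Gamma_nM^{-1}A/\eps)$, where $\Gamma_n$ is a sum of $n$ independent unit exponentials. The generator $M^{-1}A$ is irreducible with stationary distribution $\nu$, so $\|\exp(tM^{-1}A)-\ones\nu\|\le Ce^{-ct}$. Therefore
\begin{equation}
\label{eq:mix}
\|Q^n-\ones\nu\|\le Cq^n,\qquad q=\eps/(\eps+c).
\end{equation}

\begin{lemma}
\label{lem:errors}
Let $x\in X$ be stable, and suppose that $W_j(x)\ge w$ for some $j$. Then $y=(\kappa/\bar\mu)\mu+O(\eps/w)$ and $\zeta=O(\eps/w)$.
\end{lemma}
\pf The assumption gives $|m|\ge w\min_i\mu_i$. From $m=\sum_{l<n}H^l\ones+H^nm$ we get $m_i\le n+|m|(H^n\ones)_i$. By (\ref{eq:rough}), $m_i\ge|m|-C\eps$. Hence
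\begin{equation}
\label{eq:low}
\Prob[L<n\mid E=i]\le C(n+\eps)/w,\qquad n\ge1 .
\end{equation}
The balance equation at level 0 is $A^*e=\eps(\Lambda e-MHe)$, which gives $|e-\bar e\ones|\le C\eps|e|$. We also have $|e-\bar e\ones|\le|e|$, and $|e|\le C(1+\eps)/w$ by (\ref{eq:low}). So $|e-\bar e\ones|\le C\eps/w$ for every $\eps$. The number $\kappa/\bar\mu=\nu e$ is an average of the $e_i$, and the first claim follows.

For the second claim, (\ref{eq:mix}) and (\ref{eq:low}) give
$$
|\zeta_i|\le C(1-q)\sum_{n\ge1}q^n\,\Prob[L<n\mid E=i]\le\frac Cw\Bigl(\frac{q}{1-q}+\eps\Bigr),
$$
and $q/(1-q)=\eps/c$. \eop

\begin{theorem}
\label{thm:select}
There is a constant $C=C(A,\lambda,\mu)$ such that, for all $\eps>0$ and $w>0$, every equilibrium $x$ satisfies
$$
|x-\hat x|\le C\eps/w .
$$
If $x^\circ:=\rho\mu-A^*D\mu$ belongs to $X$, then $\hat x=x^\circ$. If the environment is reversible, then
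\begin{equation}
\label{eq:xcirc}
x_i^\circ=(1+\rho)\mu_i-\bar\mu ,
\end{equation}
and, whether or not $x^\circ\in X$, the strategy $\hat x$ is the unique minimizer over $z\in P$ of the asymptotic variance
\begin{equation}
\label{eq:var}
\lim_{t\to\infty}\frac1t\,\mathrm{Var}\int_0^t\bigl(z_{E(s)}-(1+\rho)\mu_{E(s)}\bigr)ds .
\end{equation}
For $N=2$, it is the point of $P$ nearest to (\ref{eq:xcirc}).
\end{theorem}
\pf Let $x$ be an equilibrium. If $x\ne0$, then some $W_i\le w$, and (\ref{eq:rough}) gives $\kappa w\ge1-C\eps$. If $x\ne\lambda$, then some $W_i\ge w$, and
\begin{equation}
\label{eq:kappa}
\kappa w\le1+C\eps .
\end{equation}
Since $0\le\bar x\le\bar\lambda$, these two facts give in all cases
\begin{equation}
\label{eq:through}
|\bar x-\rho\bar\mu|\le C\eps/w .
\end{equation}
Put $b=-\rho D^*\mu-D\mu$, so that $\hat x=Z(\rho\bar\mu,b)$. If $x=\lambda$, then $x=Z(\bar x,b)$, since no other point of $X$ has mean $\bar\lambda$. Otherwise Lemma~\ref{lem:errors} applies, and together with (\ref{eq:through}) it gives $y=(1-\rho)\mu+O(\eps/w)$. Thus (\ref{eq:W}) takes the form
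$$
\bar\mu W(x)=(\bar m+\eps\nu h)\ones+\eps(D^*x+b'),\qquad |b'-b|\le C\eps/w .
$$
Restrict (\ref{eq:VI}) to those $z$ with $\bar z=\bar x$. Multiples of $\ones$ drop out, and we obtain $x=Z(\bar x,b')$. In both cases the bound on $|x-\hat x|$ follows from Lemma~\ref{lem:avi} and (\ref{eq:through}).

The vector $x^\circ$ has mean $\rho\bar\mu$ and satisfies $g(x^\circ)=0$, so it equals $\hat x$ when it belongs to $X$. In the reversible case $-A^*D\mu=\mu-\bar\mu\ones$, which gives (\ref{eq:xcirc}). Moreover, $g(z)=Df$ with $f=z-(1+\rho)\mu$, and $D$ is self-adjoint. So (\ref{eq:xhat}) is the optimality condition for minimizing the convex function $\ip{f}{Df}$ over $P$, while (\ref{eq:var}) equals $2\eps\ip{f}{Df}$. For $N=2$ and $z\in P$, this is a positive multiple of $(z_1-x_1^\circ)^2$. \eop

The theorem describes two singular limits at once: $\eps\to0$ with a fixed reward, and $R\to\infty$ in a fixed environment of any speed.

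\subsection{Uniqueness: constant service rate, rapid oscillations or large rewards}

Theorem~\ref{thm:select} confines the equilibria to a small ball but does not count them. For that we use an identity which holds in every environment. Fix a stable $x\ne0$, so that $p>0$, and let $\varphi$ be the derivative from Lemma~\ref{lem:compare} in a direction $v$. Put $u=\varphi/p$. For states $\omega'\ne\omega$ of the chain $(E,L)$, let $\Phi(\omega',\omega)$ be the stationary flow from $\omega'$ to $\omega$. Define the Dirichlet form
$$
\cE=\frac12\sum_{\omega'\ne\omega}\Phi(\omega',\omega)\bigl(u(\omega)-u(\omega')\bigr)^2+\sum_\omega\chi(\omega)p(\omega)u(\omega)^2 .
$$

\begin{proposition}
\label{prop:energy}
We have $\sum_{i,n}v_i\varphi(i,n)=\cE$, and $\cE>0$ when $v\ne0$. Consequently $\ip{x'-x}{m(x')-m(x)}>0$ for all distinct stable $x,x'$.
\end{proposition}
\pf By the balance equations for $p$, the relation $\varphi\cG=-vp$ at $\omega=(i,n)$ reads
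\begin{equation}
\label{eq:point}
v_ip(\omega)=\sum_{\omega'\ne\omega}\Phi(\omega',\omega)\bigl(u(\omega)-u(\omega')\bigr)+\chi(\omega)p(\omega)u(\omega).
\end{equation}
We only know that $pu\in\ell^1$, so we use a truncation. Let $\Psi(0)=0$ and $\Psi'(s)=[s]_{[-l,l]}$. Multiply (\ref{eq:point}) by $\Psi'(u(\omega))$, sum over $\omega$, and add the stationarity relation $0=\sum\Phi(\omega',\omega)[\Psi(u(\omega'))-\Psi(u(\omega))]$. All these sums converge absolutely. On the right-hand side, the coefficient of $\Phi(\omega',\omega)$ is now
$$
\Psi(u(\omega'))-\Psi(u(\omega))-\Psi'(u(\omega))\bigl(u(\omega')-u(\omega)\bigr).
$$
It is nonnegative and increases to $\frac12(u(\omega)-u(\omega'))^2$ as $l\to\infty$. Likewise, $u\Psi'(u)$ increases to $u^2$. Dominated convergence on the left and monotone convergence on the right prove the identity.

If $\cE=0$, then (\ref{eq:point}) gives $v=0$. Finally, $\sum_{i,n}v_i\varphi(i,n)$ is the derivative of $\ip{v}{m}$ in the direction $v$, so the last claim follows from the mean value theorem. \eop

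Thus the mean queue length is always a strictly monotone operator of the joining rates. The multiplicity in Theorem~\ref{thm:three} comes entirely from the last term of (\ref{eq:s}), which makes $s_i(n)$ nonlinear in $n$. In the next proof we bound the effect of this term by $\cE$.

\begin{theorem}
\label{thm:unique}
Let $N$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\mu_1=\dots=\mu_N$, the equilibrium is unique for all $\eps$ and $w$.
\item[(ii)] There is $c_0=c_0(A,\lambda,\mu)>0$ such that the equilibrium is unique whenever $\eps\le1$ and $\eps^3\le c_0w$.
\end{enumerate}
\end{theorem}
\pf Let $x'\ne x''$ be equilibria and $v=x''-x'$. By (\ref{eq:VI}), $\ip{v}{W(x'')-W(x')}\le0$. To reach a contradiction, it suffices to show that the directional derivative $\ip{v}{\partial_vW(x)}$ is positive at every $x$ in the open segment between them. Such an $x$ is stable and nonzero. By (\ref{eq:s}), (\ref{eq:WT}) and Proposition~\ref{prop:energy},
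\begin{equation}
\label{eq:der}
\bar\mu\ip{v}{\partial_vW}=\cE+\sum_{i,n}v_i\varphi(i,n)r_i(n),\qquad r(n)=\eps(Q^{n+2}-Q^{n+1})h .
\end{equation}
In case (i) we have $h=0$, and the proof is complete.

Let $\eps\le1$. The total flow $\sum\Phi+\sum\chi p$ is at most $C/\eps$. Summing absolute values in (\ref{eq:point}) and applying the Cauchy--Schwarz inequality, we get
\begin{equation}
\label{eq:v}
|v|\le C\sqrt{\cE/\eps}.
\end{equation}
The balance equation at $(j,n)$ gives, for $i\ne j$,
$$
p(i,n)A_{ij}\le p(j,n)\bigl(\eps\lambda_j+\eps\mu_j+|A_{jj}|\bigr).
$$
By irreducibility, $p(i,n)\le Cp(j,n)$ for all $i,j$. Moreover, $|H^ne|$ is nonincreasing in $n$ and $|e|\le C\kappa$. So for $l\le n$ we have both $p(i,n)\le Cp(i,l)$ and $p(i,n)\le C\kappa$, and hence $p(i,n)\le C\sqrt{\kappa\,p(i,l)}$.

Put $u(i,-1)=0$. The service and killing terms of $\cE$ show that $\mu_ip(i,l)\bigl(u(i,l)-u(i,l-1)\bigr)^2\le2\cE$ for all $l\ge0$. Therefore
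$$
|\varphi(i,n)|\le\sum_{l=0}^np(i,n)\,|u(i,l)-u(i,l-1)|\le C(n+1)\sqrt{\kappa\cE}.
$$
By (\ref{eq:mix}), $\sum_n(n+1)|r(n)|\le C\eps q/(1-q)^2\le C\eps^2$. Combining these bounds with (\ref{eq:der}) and (\ref{eq:v}), we obtain
$$
\bar\mu\ip{v}{\partial_vW}\ge\bigl(1-C\sqrt{\eps^3\kappa}\,\bigr)\cE .
$$
By Proposition~\ref{prop:exist}, neither $x'$ nor $x''$ equals $\lambda$. So (\ref{eq:kappa}) gives $\kappa\le C/w$ at both ends of the segment, and by linearity along all of it. The derivative is therefore positive when $\eps^3/w$ is small enough. \eop

Any given environment can be written with $\eps=1$. So in every environment the equilibrium is unique once the reward is large enough.

\subsection{Overreaction: dependence on the reward and on information}

Joining rates $\rho\mu_i$ would keep the traffic intensity the same in all phases. According to (\ref{eq:xcirc}), customers respond to the service rate with slope $1+\rho$ instead of $\rho$. The first consequence concerns monotonicity. By Lemma~\ref{lem:compare}, every utility decreases in every joining probability as long as the queue is stable, but the equilibrium need not be monotone in the reward.

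\begin{corollary}
\label{cor:reward}
Let $N=2$, $\mu_1<\mu_2$ and $\lambda_i>\mu_i$ for $i=1,2$. For every sufficiently large $\eps$, there are rewards $R<R'$ such that the equilibrium joining probability in phase 1 is strictly smaller at $R'$ than at $R$.
\end{corollary}
\pf Let $w\to\infty$ with $\eps$ fixed. By Theorem~\ref{thm:select}, the equilibrium tends to the point $x^\infty$ of the segment $\{z\in X:\bar z=\bar\mu\}$ nearest to $2\mu-\bar\mu\ones$. This point does not depend on $\eps$. The segment contains $\mu$ in its relative interior, so $x_1^\infty<\mu_1$. Fix $w_0$ with $\mu_1-1/w_0>x_1^\infty$. It suffices to show that the equilibrium at $w_0$ satisfies $\liminf_{\eps\to\infty}x_1\ge\mu_1-1/w_0$.

We may assume that $x_1<\lambda_1$. Then $W_1\ge w_0$, and so $m_1\ge\mu_1w_0$. By (\ref{eq:b}) and (\ref{eq:em}),
$$
\rho_1=1-\frac1{m_1}-\theta_1(t_2-t_1)\Bigl(1+\frac{t_2-1}{m_1}\Bigr).
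$$
If $t_2\le t_1$, then $\rho_1\ge1-1/m_1$. If $t_2>t_1$, then $x_2>0$ by (\ref{eq:rho}), so $W_2\le w_0$ and $t_2\le m_2\le\mu_2w_0$. The last term is then at most $\theta_1$ times a constant independent of $\eps$, and $\theta_1\to0$. \eop

The second consequence concerns the fully unobservable (NO) case of \cite{AY}. When the $\lambda_i$ are equal, uninformed customers produce a constant vector $x$ and compare $\bar W=\pi W$ with $w$. One might expect that telling them the phase increases the throughput. To first order in $\eps$, the overreaction cancels this gain exactly.

\begin{corollary}
\label{cor:info}
Let $\lambda_1=\dots=\lambda_N$, fix $w$, and suppose that $x^\circ$ lies in the interior of $X$. As $\eps\to0$, the equilibrium throughput in both the EO and the NO case equals
$$
\bar\mu-\frac1w\Bigl(1+\frac{\eps\ip{\mu}{D\mu}}{\bar\mu}\Bigr)+O(\eps^2),
$$
where the implied constant may depend on $w$.
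\end{corollary}
\pf Here $0<\rho\bar\mu=\bar\mu-1/w<\bar\lambda$. In both cases the argument for (\ref{eq:through}) gives $\kappa=(1-\rho)\bar\mu+O(\eps)$. For small $\eps$ both equilibria are interior (in the EO case by Theorem~\ref{thm:select}), so $\bar W=w$ and Lemma~\ref{lem:errors} applies. Average (\ref{eq:W}), and use (\ref{eq:mbar}), $\nu h=\ip{\mu}{D\mu}/\bar\mu$ and the identity $\ip{x-\mu}{D^*(x-\rho\mu)}=\ip{x}{g(x)}+\rho\ip{\mu}{D\mu}$. The result is
$$
\kappa w=1+\frac{\eps}{\bar\mu}\bigl(\ip{\mu}{D\mu}+\ip{x}{g(x)}\bigr)+O(\eps^2).
$$
In the NO case $\ip{x}{g(x)}=0$, because $x$ is constant and $g(x)$ has mean zero. In the EO case $g(x)=g(x^\circ)+O(\eps)=O(\eps)$. \eop

\section{Numerical example}

We return to the example of \cite[Section 6]{AY}, in which $\lambda=(0.8,1.2)$, $\mu=(1,1.4)$, $\pi=(4/7,3/7)$ and $w=5/3$. In the limit of rapid oscillations, every feasible pair with $8a_1+9a_2=10$ is an equilibrium. We have $\bar\mu=41/35$ and $\rho=20/41$, so (\ref{eq:xcirc}) gives $x^\circ=(454,1308)/1435$, which belongs to $X$. By Theorems~\ref{thm:two} and~\ref{thm:select}, the equilibrium is unique at every switching speed, and
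$$
(a_1,a_2)=\Bigl(\frac{227}{574},\frac{218}{287}\Bigr)+O(1/\eta_2).
$$
The limit is approximately $(0.3955,0.7596)$. This explains the values $(0.395,0.759)$ computed in \cite{AY} at $\eta_2=100$. The equal probabilities $a_1=a_2=10/17$ also form an equilibrium of the limiting model, but they are not selected.

\section{Conclusion}

When customers see only the environment of a Markov-modulated M/M/1 queue, two is the largest number of phases for which the equilibrium is always unique. For any number of phases, sufficiently rapid oscillations or sufficiently large rewards restore uniqueness, and in the limit they select the solution of (\ref{eq:xhat}). Some questions remain. We do not know whether the restriction $\eps\le1$ in Theorem~\ref{thm:unique}(ii) can be replaced by the single condition that $\eps/w$ be small, nor how many equilibria an $N$-phase model can have. It would also be interesting to treat several servers and general service requirements.

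\end{document}
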